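# The Ground States of a Coulomb Gas of Single and Double Charges on a Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the ground states of the two-dimensional Coulomb gas on a circle with particles of charges $+1$ and $+2$. For all particle numbers the ground state is unique up to rotation, and the two species are interleaved as evenly as possible. In the thermodynamic limit at zero temperature, the composition is a complete devil's staircase in the chemical potential. It locks at every rational value, and on a set of chemical potentials of Hausdorff dimension $2/3$ the ground states have aperiodic, Sturmian order. The same staircase gives the radial distribution of the zeros of the grand canonical partition function in the limit of low temperature and large total charge. The proof eliminates the single charges exactly by means of a Schrödinger equation.

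## 1 Introduction and Summary

Equal logarithmic charges on a circle form the Dyson gas. Its free energy is known at every temperature, and its ground state is the regular polygon. Jokela, Järvinen and Keski-Vakkuri [1] studied mixtures of positive integer charges and computed their partition functions at inverse temperature $\beta=2$ from confluent Vandermonde determinants. They pointed to other temperatures, the thermodynamic limit, phase transitions and the analytic properties of the partition function as the questions left open. Algebraic formulas are known at further special temperatures [2], and the mixture of charges 1 and 2 is solvable at $\beta=1$ [3, 4]. These results do not describe the ground states.

In this paper we find the complete zero-temperature phase diagram for charges 1 and 2. The double charges are spread among the single ones as evenly as arithmetic allows (Theorem 1). As the chemical potential varies, the gas passes through infinitely many phases: one crystal for each rational composition, and uncountably many aperiodic states in between (Theorem 2). The zeros of the partition function reflect this structure at low temperature (Theorem 3). The same phases occur in the gas of [1] with any number of species, provided the higher charges have low enough chemical potentials (Corollary 4).

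The closest results are of two kinds. For a prescribed symmetric order of the charges, equilibria on the circle were found by Forrester and Rogers [5]; see also [6]. Bétermin, Knüpfer and Nolte [7] proved crystallization for two-species chains whose alternating order is assumed. For particles on a *lattice* with a convex pair repulsion, evenly spread ground states and the devil's staircase go back to Hubbard, Pokrovsky and Uimin, and Bak and Bruinsma [8–10]. Aperiodic ground states have also been produced by specially designed interactions [11, 12]. We know of no earlier proof for mobile particles with pure Coulomb repulsion and no underlying lattice.

The difficulty is that all particles readjust when two of them are exchanged. This screens the logarithmic interaction, and the order is decided by a many-body remainder: two exchanges at distance $r$ interact with strength $r^{-4}$. We have to find the sign of that interaction at every distance and in every environment. For this purpose we extend the minimal energy to non-integer numbers of particles between consecutive double charges, and show that the extension is exactly the free energy of a continuous charge density. Its mixed second derivatives turn out to be negative. The ordering argument of Aubry and Le Daeron [13] then applies.

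Our analysis is restricted to the charge ratio $1:2$, because one step uses explicit constants. We do not prove the result for other ratios, and we make no claim about phase transitions at fixed positive temperature.

Section 2 states the results. Section 3 constructs the extended energy, and section 4 estimates its second derivatives and proves Theorem 1. Section 5 treats the thermodynamic limit, and section 6 gives an example. Two numerical estimates are postponed to the appendices.

## 2 Setup

Particles with positive integer charges $q_i$ sit at $e^{it_i}$. There are $N_q$ particles of charge $q$, and the total charge is $Q$. Put

$$H=-\sum_{i<j}q_iq_j\log|e^{it_i}-e^{it_j}|,\qquad E=H+\tfrac12\sum_iq_i^2\log Q .\tag{1}$$

The added term depends only on the particle numbers and makes the minimal energy extensive. The quantity $e^{-H}$ is the modulus of the confluent Vandermonde determinant of [1]. For a fixed cyclic order of the charges, $H$ is strictly convex modulo rotations and diverges at collisions. Each order therefore has exactly one equilibrium up to rotation, and it minimizes $H$ in that order.

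In the three theorems the charges are 1 and 2, so $Q=N_1+2N_2$.

**Theorem 1.** *For all $N_1\ge0$ and $N_2\ge1$, the minimizer of $H$ is unique up to rotation and relabelling. With a suitable choice of the first double charge, the number of single charges between the $k$th and the $(k+1)$th double charge is*

$$n_k=\lfloor (k+1)N_1/N_2\rfloor-\lfloor kN_1/N_2\rfloor .\tag{2}$$

A two-sided sequence of 1's and 2's is *Sturmian* if the 2's have irrational frequency and their numbers in any two blocks of equal length differ by at most one. Such a sequence is not periodic.

**Theorem 2.** *(a) There is a continuous convex function $\varepsilon$ on $[0,\frac12]$ such that $\min E=Q\,\varepsilon(N_2/Q)$ for all particle numbers. On $(0,\frac12)$ its second derivative is the purely atomic measure*

$$\varepsilon''=\sum_{p/q}\Delta_{p/q}\,\delta_{p/q},\qquad c\,q^{-3}\le\Delta_{p/q}\le C\,q^{-3}.\tag{3}$$

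*The sum runs over all reduced fractions in $(0,\frac12)$, and $c,C>0$ are absolute constants.*

*(b) For every real $\mu$, the function $\varepsilon(\nu)-\mu\nu$ has a unique minimizer $\nu(\mu)$, which is continuous and nondecreasing in $\mu$. It equals $p/q$ on an interval of length $\Delta_{p/q}$. It is irrational on a set of Lebesgue measure zero and Hausdorff dimension $2/3$.*

*(c) Suppose that $\nu(\mu)$ is irrational. Then every local limit, as $Q\to\infty$, of the sequences of charges in minimizers of $E-\mu N_2$ at total charge $Q$ is Sturmian.*

Let $Z_{\rm C}(N_1,N_2)=\frac1{N_1!N_2!}\int e^{-\beta H}\prod_i\frac{dt_i}{2\pi}$. With fugacities scaled as in (1), the part of the grand canonical partition function with total charge $Q$ is the polynomial

$$\Xi(z)=\sum_{N_1+2N_2=Q}\big(Q^{1-\beta/2}\big)^{N_1}\big(zQ^{1-2\beta}\big)^{N_2}Z_{\rm C}(N_1,N_2).\tag{4}$$

**Theorem 3.** *For every real $\mu$, the number of zeros of $\Xi$ in $|z|\le e^{\beta\mu}$, divided by $Q$, tends to $\nu(\mu)$ as $\beta$ and $Q$ both tend to infinity, at any relative rate.*

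**Corollary 4.** *Allow the charges $1,\dots,n_{\max}$. There is $C=C(n_{\max})$ such that, if $\mu_q<-C$ for all $q\ge3$, the minimizers of $E-\sum_{q\ge2}\mu_qN_q$ at any fixed $Q$ contain only charges 1 and 2. They are then described by Theorems 1 and 2.*

We use the coordinate $x=Qt/2$ and extend each configuration to the line with period $\pi Q$. Define

$$\psi(z)=\prod_{\text{one period}}\Big(2\sin\frac{z-x_i}{Q}\Big)^{q_i},\qquad W=\psi'/\psi .$$

The residue of $W^2$ at $x_i$ is $-2\,\partial H/\partial x_i$, and $W\to\mp i$ as $z\to\pm i\infty$. In equilibrium, therefore,

$$W^2=\sum_{i\in\mathbb Z}\frac{q_i^2}{(z-x_i)^2}-1 .\tag{5}$$

**Lemma 1.** *In an equilibrium, neighbouring particles are at distance at least 2. An interval of length $R$ carries charge $R/\pi+O(\log(2+R))$, with a constant depending only on $n_{\max}$.*

*Proof.* Between two neighbours $W$ has a zero, and by (5) this zero is at distance at least 1 from both. For the second claim we may assume that the endpoints are at distance at least 1 from all particles. Since $\operatorname{Im}W<0$ in the upper half plane, (5) gives $W=-i+O(1/(1+\operatorname{Im}z))$ on the three upper sides of the square erected over the interval. The imaginary part of the integral of $W$ along these sides is $-\pi$ times the charge. ∎

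## 3 $E$ and a Schrödinger equation

Until Corollary 4 is proved, the charges are 1 and 2. Write $N=N_2\ge1$, and let $\xi_k$ be the positions of the double charges. As in Stieltjes' electrostatics [14], (5) turns into a differential equation:

$$\psi''=(V-1)\psi,\qquad V(z)=\sum_{k\in\mathbb Z}\frac2{(z-\xi_k)^2}.\tag{6}$$

The single charges have disappeared from it. We now study (6) for arbitrary positions $\xi_k$. Fix the constants

$$d=\sqrt{35.5},\qquad K=\tfrac32 .$$

Call $\xi$ *admissible* if $\xi_{k+N}=\xi_k+\pi Q$ and all gaps $g_k=\xi_{k+1}-\xi_k$ are at least $d$. Here $Q$ may be real. The potential decays exponentially in the upper half plane, so (6) has a solution $f\sim e^{iz}$ at $+i\infty$. It depends smoothly on $\xi$, and $f(z+\pi Q)=e^{i\pi Q}f(z)$. Put

$$m=f'/f,\qquad \varphi_z(y)=f(z+iy)^2/f(z)^2 .$$

For a single double charge at the origin the corresponding solution is $f_0=e^{iz}(1+i/z)$, with $m_0=f_0'/f_0$. Appendix A proves the following.

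**Lemma 2.** *Let $\xi$ be admissible, $\operatorname{Im}z\ge0$ and $z\notin\xi$. Let $\xi_k$ be a point nearest to $\operatorname{Re}z$. Then $f(z)\neq0$, and*

$$|m(z)-m_0(z-\xi_k)|\le\frac14,\qquad \int_0^\infty y^n|\varphi_z(y)|\,dy\le n!\Big(\frac K2\Big)^{n+1}\quad(n\ge0).\tag{7}$$

### Phases

By (7), $f$ is singular at each $\xi_k$. With $\zeta=z-\xi_k$, its Frobenius expansion is

$$f=J_k\Big(\zeta^{-1}+b\,\zeta+\tfrac13v_k\zeta^2\log\zeta+b'\zeta^2+\dots\Big),\qquad v_k=\sum_{j\ne k}\frac4{(\xi_j-\xi_k)^3},\tag{8}$$

where $J_k\ne0$ and $b$ is real.

On the real axis let $\sigma=\operatorname{Im}m$. The Wronskian $\sigma|f|^2$ is a constant $w_k$ on the gap $(\xi_k,\xi_{k+1})$. It is positive, by (7) at the midpoint and $\operatorname{Im}m_0(x)=x^2/(1+x^2)$. From (8), $\sigma\sim A_k^\pm\zeta^2$ as $\zeta\to0^\pm$, where

$$A_k^--A_k^+=\pi v_k,\qquad F_k:=\log\frac{w_{k-1}}{w_k}=\log\frac{A_k^-}{A_k^+}.\tag{9}$$

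Let $\theta=\operatorname{Im}\log f$, normalized by $\theta(z)-\operatorname{Re}z\to0$ at $i\infty$. This is the amplitude–phase representation of Milne [15]. Along the real axis $\theta'=\sigma$, and $\theta$ jumps by $\pi$ at each $\xi_k$. Define

$$S_k=\theta(\xi_k+0)/\pi,\qquad n_k=S_{k+1}-S_k-2 .$$

Then $S_{k+N}=S_k+Q$, and $\sigma$ has integral $\pi(n_k+1)$ over gap $k$. The first bound in (7) gives

$$\tfrac34g_k\le\pi(S_{k+1}-S_k)\le2g_k .\tag{10}$$

Finally let $\rho=\sigma/\pi$ and $\lambda=\rho\,dx+\sum_k\delta_{\xi_k}$. This positive measure has mass $Q$ per period. Poisson's formula and the behaviour of $f$ at $i\infty$ give

$$m(z)=\lim_{R\to\infty}\int_{-R}^R\frac{d\lambda(t)}{t-z},\qquad \log|f(x)|=\int_{\text{period}}G(x-t)\,d\lambda(t),\tag{11}$$

where $G(x)=-\log|2\sin(x/Q)|$.

### Variations

Replace the constant 1 in (6) by $\kappa^2$, and consider a smooth family of periodic configurations and values of $\kappa$ through $(\xi,1)$. The period may change, so the velocities $\eta_j=\dot\xi_j$ are $O(|j|)$. Put $u_j(z)=4/(z-\xi_j)^3$. The Riccati equation $m'+m^2=V-\kappa^2$ gives

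$$\dot m=\mathcal R\Big(\sum_j\eta_ju_j-2\dot\kappa\Big),\qquad \mathcal Ru(z)=-i\int_0^\infty\varphi_z(y)\,u(z+iy)\,dy .\tag{12}$$

The same formula, with $f\tilde f$ in place of $f^2$, holds for the difference of two solutions, which justifies the differentiation. By (7), $|\mathcal Ru(z)|\le\frac K2\sup_{y\ge0}|u(z+iy)|$.

The response has a definite sign. The reason is a standard fact about gamma convolutions [16].

**Lemma 3.** *Let $u(z)=(z-a)^{-p}$ with $p\ge0$, or $u(z)=(z-\xi_k)(z-a)^{-p}$ with $p\ge1$. Here $a$ is real and $p$ is an integer. For real $x\notin\xi\cup\{a\}$ we have $\operatorname{Im}\mathcal Ru(x)/u(x)\le0$.*

*Proof.* By (11),

$$\varphi_x(y)=\lim_{R\to\infty}\exp\Big[-2\int_{-R}^R\log\Big(1+\frac{iy}{x-t}\Big)d\lambda(t)\Big].$$

Hence $\varphi_x(y)u(x+iy)/u(x)$ is a locally uniform limit of finite products of factors $(1+isy)^{-\gamma}$ with $s$ real and $\gamma\ge0$. A factor $z-\xi_k$ in $u$ only lowers the exponent of the atom at $\xi_k$ from 2 to 1.

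Each factor is the characteristic function of a multiple of a gamma variable. The limit, extended to $y<0$ by conjugation, is thus positive definite and integrable. Its integral over $\mathbb R$ is nonnegative, and this integral equals $-2\operatorname{Im}\mathcal Ru(x)/u(x)$. ∎

Define

$$L_{li}=\operatorname{Im}\int_{i\infty}^{\xi_l}\mathcal Ru_i\,dz\quad(i\ne l),\qquad L_{ll}=1-\sum_{i\ne l}L_{li}.$$

Move the contour onto the real half line that ends at $\xi_l$ and avoids $\xi_i$. Lemma 3 and the bound on $\mathcal R$ give

$$0\le L_{li}\le K/(\xi_l-\xi_i)^2\qquad(i\ne l).\tag{13}$$

Working in the frame that moves with $\xi_l$, we find for a fixed point $z_*$ in the upper half plane that the variation of $\pi S_l-\theta(z_*)$ is

$$\operatorname{Im}\int_{z_*}^{\xi_l}\mathcal R\Big(\sum_{i\ne l}(\eta_i-\eta_l)u_i-2\dot\kappa\Big)dz+\eta_l\operatorname{Im}m(z_*).$$

If $Q$ and $\kappa$ are fixed, letting $z_*\to i\infty$ yields $\pi\dot S_l=\sum_iL_{li}\eta_i$. In general we first subtract the same formula for $l=0$. The terms with $i\neq0,l$ then become integrals from $\xi_0$ to $\xi_l$, with an absolutely convergent sum, and the limit is

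$$\pi(\dot S_l-\dot S_0)=\sum_i(L_{li}-L_{0i})\eta_i+2\dot\kappa D_l,\qquad D_l=-\int_{\xi_0}^{\xi_l}\operatorname{Im}\mathcal R1\,dx .\tag{14}$$

By Lemma 3, $0\le D_l/(\xi_l-\xi_0)\le K/2$.

### The extended energy

Fix integers $N\ge1$ and $Q\ge2N$. Let $\Sigma$ be the convex set of real sequences with $S_{k+N}=S_k+Q$ and $S_{k+1}-S_k\ge2$. An integer point $S\in\Sigma$ describes the cyclic order with $n_k$ single charges in gap $k$. Let $E(S)$ be the minimal energy in that order.

**Proposition 4.** *Each $S\in\Sigma$ comes from a unique admissible $\xi$. This $\xi$ depends smoothly on $S$ and has all gaps larger than $d$. There is a smooth function $\mathcal E$ on $\Sigma$ with*

$$\partial\mathcal E/\partial S_k=F_k/2 ,$$

*and at integer points $\mathcal E(S)-E(S)$ depends only on $N$ and $Q$.*

*Proof. Step 1: $n_k\ge0$ implies $g_k>d$.* On gap $k$ the function $\psi_k=|f|\sin(\theta-\pi S_k)$ solves (6) and vanishes to second order at $\xi_k$. If $n_k\ge0$, it has a first zero $x_1\in(\xi_k,\xi_{k+1}]$, of second order if $x_1=\xi_{k+1}$.

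Put $s=(x-\xi_k)/g_k$, $p=s(1-s)$ and $\phi=p^2e^{1.8p}$. Keeping only the two nearest terms of $V$, we get

$$g_k^2\,\frac{-\phi''+V\phi}{\phi}\ \ge\ \frac{0.8}{p}+29.16+12.96\,p\ >\ 35.59 .$$

On the other hand, $\int_{\xi_k}^{x_1}\psi_k(-\phi''+V\phi-\phi)\,dx=\psi_k'(x_1)\phi(x_1)\le0$. Hence $g_k^2>35.59$.

*Step 2: inversion.* By (13), $\sum_{i\ne l}L_{li}\le K\pi^2/(3d^2)<0.14$. The Jacobian of $\xi\mapsto\pi S$ is thus within $0.28$ of the identity in the $\ell^\infty$ operator norm. Since the admissible set is convex, the map is injective and is a local diffeomorphism.

The admissible set is compact modulo translations, and by Step 1 its boundary is mapped outside $\Sigma$. So the image meets $\Sigma$ in a relatively open and closed set. That set is not empty, since it contains the image of the equally spaced configuration. It is therefore all of $\Sigma$.

*Step 3: the function $\mathcal E$.* For periodic measures write $\langle\lambda,\lambda'\rangle=\iint G(x-x')\,d\lambda\,d\lambda'$ over one period. For coinciding atoms, replace $G(0)$ by its finite part $\log(Q/2)$. Set

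$$\mathcal E=\tfrac12\langle\lambda,\lambda\rangle+\tfrac12\int_{\text{period}}\rho\log\rho\,dx .\tag{15}$$

By (8), $\rho$ is $C^1$ jointly in $x$ and $\xi$ and vanishes quadratically at the atoms, so (15) may be differentiated term by term. Moving an atom with $\rho$ held fixed contributes the derivative of $\log|\zeta f|$ at $\zeta=0$, which vanishes by (8). The variation of $\rho$ contributes $\int\dot\rho\,(\log|f|+\frac12\log\rho)\,dx$. On gap $k$ the bracket is the constant $\frac12\log(w_k/\pi)$. Since $\sum\dot n_k=0$, we obtain

$$\dot{\mathcal E}=\tfrac12\sum_k\dot n_k\log w_k=\tfrac12\sum_kF_k\dot S_k .$$

*Step 4: integer points.* If $n_k$ is an integer, $\psi_k$ vanishes to second order at both ends of its gap and has $n_k$ simple zeros inside. The solutions of (6) that vanish at $\xi_k$ form a one-dimensional space and are analytic there. So $\psi_0$ continues to an entire function $\psi$, proportional to $\psi_k$ on each gap.

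Translation by $\pi Q$ multiplies $\psi$ by a constant. The constant is $(-1)^Q$, because the Wronskian of $\psi$ and $f$ is constant and nonzero. Also $\psi=O(e^{|\operatorname{Im}z|})$. Thus $e^{iz}\psi$ is a polynomial of degree at most $Q$ in $e^{2iz/Q}$, and we have found $Q$ of its zeros. After normalization, $\psi$ is the product of section 2 for a configuration with order $S$. The residues of $\psi''/\psi$ vanish by (6), so this configuration is the equilibrium.

Let $\chi=\sum q_i\delta_{x_i}$, whose potential is $-\log|\psi|$. Below, "const" depends only on $N$ and $Q$. The Wronskian of $f$ and $\psi$ has modulus 2, as one sees at $i\infty$. Hence $|f\psi'|=2$ at each single charge, and $3|J_k|\,|\psi''(\xi_k)/2|=2$ at each double charge. So on the support of $\chi$, the finite parts of the potentials of $\chi$ and $\lambda$ differ by constants, and

$$2E(S)=\langle\chi,\chi\rangle+\text{const}=\langle\lambda,\chi\rangle+\text{const}.$$

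On gap $k$ the Wronskian gives $|\psi|=2|\psi_k|/w_k$, that is,

$$-\log|\psi|=\log|f|+\log(\pi\rho)-\log|2\sin(\theta-\pi S_k)| .$$

The last term integrates to zero against $\rho\,dx=d\theta/\pi$. Therefore $\langle\chi,\lambda\rangle=\langle\lambda,\lambda\rangle+\int\rho\log\rho\,dx+\text{const}=2\mathcal E+\text{const}$. ∎

Formula (15) expresses the energy of point charges at zero temperature as a mean-field free energy with an entropy term. It is in the spirit of the high–low temperature dualities for $\beta$-ensembles [17].

## 4 Linear response method

The main estimate is the following.

**Proposition 5.** *There are absolute constants $c,C>0$ such that, for all $N$, $Q$, $S\in\Sigma$ and $j\not\equiv k\pmod N$,*

$$c\sum_{l\equiv j}(S_l-S_k)^{-4}\ \le\ -\frac{\partial^2\mathcal E}{\partial S_k\,\partial S_j}\ \le\ C\sum_{l\equiv j}(S_l-S_k)^{-4}.\tag{16}$$

*Proof.* Take $k=0$ and place $\xi_0$ at the origin. In this proof sums omit the index 0, and $A^\pm=A_0^\pm$.

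*Step 1: bounds on $A^\pm$.* For equally spaced points $\xi_j=jD$ and $\omega=\pi/D$, the solution is explicit:

$$f=e^{iz}\,\frac{1+i\omega\cot\omega z}{1+\omega},\qquad \sigma=\frac{1-\omega^2}{1+\omega^2\cot^2\omega x},\qquad A^\pm=1-\omega^2 .$$

By (12) and Lemma 3, moving the other points towards the origin decreases $\sigma$ on $(-d,d)$. Deform $\xi$ linearly to $(jd)$, and also to $(jD)$ with $D=\max g_j$. This gives $0.7219\le1-\pi^2/d^2\le A^\pm\le1$.

The two sides of the origin contribute to $v_0$ with opposite signs. So (9) gives $|A^+-A^-|\le4\pi d^{-3}\sum_{l\ge1}l^{-3}\le0.0715$. Hence

$$\min A^\pm\ \ge\ 0.909\,\max A^\pm .\tag{17}$$

*Step 2: removing a constant.* Consider a variation with $Q$ and $\kappa=1$ fixed and with $\eta_0=0$. A dilation of $\xi$, accompanied by the inverse dilation of $\kappa$, changes neither $S$ nor $F$. We may therefore replace $\eta_j$ by $\eta_j+s\xi_j$ and take $\dot\kappa=-s$. The variation of $V-\kappa^2$ at the origin becomes

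$$-\sum_j\frac{4\eta_j}{\xi_j^3}+s\Big(2-\sum_j\frac4{\xi_j^2}\Big).$$

The last bracket exceeds 1, so we can choose $s$ to make this expression vanish. Denote the new velocities again by $\eta_j$. The variation of $V-\kappa^2$ is now $\sum_j\eta_j\tilde u_j$, where

$$\tilde u_j(z)=u_j(z)-u_j(0)=-\frac{4z}{\xi_j^4}\sum_{p=1}^3\Big(1-\frac z{\xi_j}\Big)^{-p}.\tag{18}$$

Equation (14) becomes

$$\pi(\dot S_l-\dot S_0)=\sum_jT_{lj}\eta_j,\qquad T_{lj}=L_{lj}-L_{0j}-4D_l/\xi_j^3 .\tag{19}$$

By Lemma 3, $\operatorname{Im}\mathcal R\tilde u_j(x)$ has the sign of $x$, or vanishes, whenever $x/\xi_j<1$. In particular,

$$T_{lj}=\int_0^{\xi_l}\operatorname{Im}\mathcal R\tilde u_j\,dx\ \ge0\qquad\text{if }\xi_l/\xi_j<1 .\tag{20}$$

*Step 3: the variation of $F_0$.* By (8),

$$\mathcal R\tilde u_j(z)=z^2\big(\tilde u_j'(0)\log z+C_j\big)+O(z^3).$$

The constant $C_j$ and the remainder are bounded by a multiple of the supremum of $|\tilde u_j|$ on the unit disc and the positive imaginary axis. This supremum is $O(|\xi_j|^{-3})$, so we may sum over $j$. Thus $\dot A^\pm=\sum_ja_j^\pm\eta_j$, where $a_j^\pm=\lim_{x\to0^\pm}x^{-2}\operatorname{Im}\mathcal R\tilde u_j(x)$.

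The logarithm gives $a_j^+-a_j^-=-\pi\tilde u_j'(0)=12\pi\xi_j^{-4}$. The sign rule of Step 2 gives $a_j^+\ge0\ge a_j^-$. Put $\bar b=12\pi/\min A^\pm$. From (9) and (17),

$$\dot F_0=-\sum_jb_j\,\xi_j^{-4}\eta_j,\qquad 0.909\,\bar b\le b_j\le\bar b .\tag{21}$$

*Step 4: eliminating $\eta$.* Put $\tau_{lj}=(\xi_j/\xi_l)^4T_{lj}$, and let $\tau^\pm$ be its positive and negative parts. Appendix B shows that for every $j$,

$$0.734\le T_{jj}\le1,\qquad \sum_{l\ne j}\tau_{lj}^+\le0.639,\qquad \sum_{l\ne j}\tau_{lj}^-\le0.024 .\tag{22}$$

We solve the system

$$M_j=\frac1{T_{jj}}\Big(b_j-\sum_{l\ne j}\tau_{lj}M_l\Big)\tag{23}$$

by a variant of Kaykobad's positivity argument [18]. By (22), the right side is a contraction in $\ell^\infty$. Let $B=\bar b/0.71$. If all $M_l$ lie in $[0,B]$, the right side is at most $(\bar b+0.024B)/0.734=B$. It is also at least $0.909\,\bar b-0.639B=0.009\,\bar b$. So (23) has a solution with $0.009\,\bar b\le M_j\le B$. By Step 1 these bounds lie between positive absolute constants.

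System (23) says that $\sum_lM_l\xi_l^{-4}T_{lj}=b_j\xi_j^{-4}$. Multiply by $\eta_j=O(|j|)$ and sum over $j$. The double sum converges absolutely by (22). With (19) and (21) we obtain

$$\dot F_0=-\pi\sum_lM_l\,\xi_l^{-4}\,(\dot S_l-\dot S_0).$$

By Proposition 4 this holds for every periodic variation of $S$. Hence $\partial_0\partial_j\mathcal E=-\frac\pi2\sum_{l\equiv j}M_l\xi_l^{-4}$, and (10) gives (16). ∎

The next lemma is the argument of [13], restricted to integer sequences.

**Lemma 6.** *Let $\mathcal F$ be a $C^2$ function on $\Sigma$ with $\partial_k\partial_j\mathcal F<0$ for $j\not\equiv k$. Suppose that on integer points it is invariant under the translations $S_k\mapsto S_{k+p}-r$, for $p,r\in\mathbb Z$. Then its minimizers among integer points are exactly the translates of $S_k=\lfloor kQ/N\rfloor$.*

*Proof.* If $S,S'\in\Sigma$, then their pointwise maximum $S\vee S'$ and minimum $S\wedge S'$ lie in $\Sigma$. So does the parallelogram with these four vertices. Integrating the mixed derivatives over it gives

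$$\mathcal F(S\vee S')+\mathcal F(S\wedge S')<\mathcal F(S)+\mathcal F(S'),$$

unless $S\le S'$ or $S'\le S$. A minimizer $S$ is therefore comparable with each of its translates.

It follows that for each $p$ the integers $S_{k+p}-S_k$ take at most two consecutive values. Their mean is $pQ/N$, so $S_k-kQ/N$ has oscillation less than 1. Thus $S_k=\lfloor kQ/N+h\rfloor$, with $h=\max_k(S_k-kQ/N)$. All sequences of this form are translates of one another. ∎

*Proof of Theorem 1.* Apply Lemma 6 to $\mathcal E$, using Propositions 4 and 5. The sequence $\lfloor kQ/N\rfloor$ gives (2), and this order has a unique equilibrium up to rotation. ∎

## 5 The thermodynamic limit

For a finite word $u$ in the letters 1 and 2, let $E(u)$ be the minimal energy with cyclic order $u$.

**Lemma 7.** *For fixed words $u,v$ and integers $a,b\ge1$,*

$$E(u^a)=aE(u),\qquad E(u^av^b)=aE(u)+bE(v)+O(\log^2(a+b)).$$

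*Proof.* Add a uniform background of density $-1/\pi$ to the periodic configuration on the line. By the product formula for the sine, $E$ is the logarithmic energy per period of this neutral system, with the self-energies of the point charges omitted, plus $\frac12\sum q_i^2\log2$. An equilibrium remains an equilibrium when regarded as having a multiple period. This proves the first claim.

Now cut one neutral cell, a full period, from each of the equilibria of $u$ and $v$. Form a trial configuration from $a$ cells of the first kind followed by $b$ of the second. At distance $r$, the interaction of two cells and the field of one cell are both $O(r^{-2})$. So the trial energy is $aE(u)+bE(v)+O(\log(a+b))$. The force on a particle $r$ cells away from the nearest junction is $O(1/(1+r))$, so the absolute values of the forces sum to $O(\log(a+b))$.

By Lemma 1, the true equilibrium can be rotated so that each particle is within $O(\log(a+b))$ of its trial position. Convexity of $H$ then bounds the energy gained by relaxation by $O(\log^2(a+b))$. ∎

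*Proof of Theorem 2.* (a) We compare $E$ with the lattice energy

$$E_0(S)=\sum_{k=1}^N\sum_{p\ge1}(S_{k+p}-S_k)^{-2},$$

which is defined to be zero if there are no double charges. It satisfies $-\partial_k\partial_jE_0=6\sum_{l\equiv j}(S_l-S_k)^{-4}$, and it is additive in the sense of Lemma 7. By Proposition 5 there are absolute constants $0<c<C$ such that Lemma 6 applies to both $\mathcal E-cE_0$ and $CE_0-\mathcal E$. So the order (2) minimizes each of $E$, $E_0$, $E-cE_0$ and $CE_0-E$.

Multiplying both particle numbers by an integer simply repeats the order (2). Hence the values of $E$ and $E_0$ in this order have the form $Q\varepsilon(N/Q)$ and $Q\varepsilon_0(N/Q)$.

Let $u$ and $v$ be optimal words at two rational compositions. Use $u^av^b$ as a competitor at an intermediate composition, and let $a,b\to\infty$ at fixed ratio. Lemma 7 shows that $\varepsilon$, $\varepsilon-c\varepsilon_0$ and $C\varepsilon_0-\varepsilon$ are convex on the rationals of $[0,\frac12]$. They extend to convex functions on the whole interval, and

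$$c\,\varepsilon_0''\le\varepsilon''\le C\,\varepsilon_0''\quad\text{as measures on }(0,\tfrac12).\tag{24}$$

The function $\varepsilon_0$ is explicit, as in [10]. Let $I$ be the piecewise linear interpolation of $r^{-2}$ between the positive integers. Then $\varepsilon_0(\nu)=\nu\sum_{p\ge1}I(p/\nu)$, which is continuous on $[0,\frac12]$. The $p$th term is piecewise linear in $\nu$, and at $\nu=p/r$ its slope jumps by

$$r\big[(r-1)^{-2}-2r^{-2}+(r+1)^{-2}\big]\asymp r^{-3}.$$

So $\varepsilon_0''$ is purely atomic, with mass comparable to $\sum_{k\ge1}(kq)^{-3}$ at the reduced fraction $p/q$. Now (24) gives (3).

At an endpoint, a convex function is at least its one-sided limit. Applied to both $\varepsilon-c\varepsilon_0$ and $C\varepsilon_0-\varepsilon$, this shows that $\varepsilon$ is continuous at $0$ and $\frac12$.

(b) The atoms in (3) are dense, so $\varepsilon$ is strictly convex. Hence $\nu(\mu)$ is unique and continuous, and its plateaus are the jumps of $\varepsilon'$.

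Remove the plateaus with $q\le R$, and the two half lines on which $\nu$ is $0$ or $\frac12$. By (3), what remains is $O(R^2)$ intervals of total length $O(1/R)$. By Hölder's inequality, the sum of the $2/3$ powers of their lengths is bounded. So the set where $\nu(\mu)$ is irrational is null and has dimension at most $2/3$.

For the lower bound fix $\delta>0$. For almost every $\nu$, the denominators of the continued fraction convergents satisfy $q_{n+2}\le q_n^{1+\delta}$ for large $n$. The convergents alternate around $\nu$. So for $\nu'$ close to $\nu$, a fraction with $q\le|\nu-\nu'|^{-(1+\delta)/2}$ lies strictly between $\nu$ and $\nu'$. By (3), the corresponding chemical potentials satisfy $|\mu-\mu'|\ge c|\nu-\nu'|^{3(1+\delta)/2}$. The measure $d\nu(\mu)$ thus has lower local dimension at least $2/3$ almost everywhere. It is carried by the set in question, and the mass distribution principle gives the claim.

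(c) In the minimizers, $N_2/Q\to\nu(\mu)$. By Theorem 1, the double charges occupy the places $\lfloor k(N_1+N_2)/N_2\rfloor$ in the sequence of particles. So a block of $\ell$ particles contains $\ell N_2/(N_1+N_2)$ of them, up to an error less than one. In any local limit, such a block contains one of the two integers adjacent to the irrational number $\ell\nu/(1-\nu)$. ∎

*Proof of Theorem 3.* Write $\Xi=\sum_Nc_Nz^N$, so that $c_N=\frac1{N_1!N!}\int e^{-\beta E}\prod_i\frac{dx_i}\pi$. Bounding $E$ by its minimum gives $c_N\le e^{2Q-\beta Q\varepsilon(N/Q)}$.

For a lower bound, displace each particle of the ground state by at most $\frac12\beta^{-1/2}$, where $\beta\ge2$. The gradient of $E$ vanishes at the ground state, and by Lemma 1 its Hessian stays bounded. The energy therefore rises by $O(Q/\beta)$. Hence, uniformly in $N$,

$$\log c_N=-\beta Q\,\varepsilon(N/Q)+O(Q\log\beta).$$

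The geometric mean of $|\Xi|$ on the circle $|z|=e^{\beta\mu}$ lies between $2^{-Q}$ and $Q+1$ times $\max_Nc_Ne^{\beta\mu N}$. Its logarithm, divided by $\beta Q$, thus converges to $\max_\nu[\mu\nu-\varepsilon(\nu)]$. This limit is differentiable in $\mu$, with derivative $\nu(\mu)$.

By Jensen's formula, the approximating functions are convex in $\mu$, and their right derivatives count the zeros in $|z|\le e^{\beta\mu}$, divided by $Q$. Derivatives of convex functions converge wherever the limit is differentiable. ∎

*Proof of Corollary 4.* At fixed $Q$, the energy $E$ is a constant plus $-\sum_{i<j}q_iq_j\log|2Q\sin((x_i-x_j)/Q)|$. Suppose that a minimizer has a charge $q\ge3$ at $x$. Replace it by $q$ single charges equally spaced over $[x-1,x+1]$.

Their mutual energy is bounded in terms of $q$. Their interaction with the other particles changes only at second order, by symmetry. By Lemma 1 this change is at most $q\sum_iq_i(|x-x_i|-1)^{-2}$, which is bounded in terms of $n_{\max}$. So $E$ rises by at most some $C(n_{\max})$, which contradicts minimality if $\mu_q<-C$. ∎

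## 6 An example

The first case with competing orders is $N_1=N_2=2$. In the order $2121$ the equilibrium is a square, and $e^{-H}=2^9$. In the order $2211$, put the double charges at angles $\pm a$ and the single ones at $\pi\pm b$. Then

$$e^{-H}=2^9\sin^4a\,\sin b\,(\cos a+\cos b)^4 .$$

The maximum is at $\cos^2a=5/18$ and $\cos^2b=32/45$, where

$$e^{-H}=2^9\Big(\frac{13}{18}\Big)^2\Big(\frac{13}{45}\Big)^{1/2}\Big(\frac{169}{90}\Big)^2\approx0.9885\cdot2^9 .$$

The alternating order wins, as Theorem 1 requires, by an energy of only about $0.0115$.

More generally, if $N_2$ divides $N_1$, the symmetric equilibria considered in [5] are the global minimizers. For $N_1=3$ and $N_2=5$ the optimal order is $22122121$. For consecutive Fibonacci numbers the optimal orders approximate the Fibonacci quasicrystal.

## A Proof of Lemma 2

Put the nearest point at $\xi_k=0$. Work on the vertical line through $z$, and let $U=(\operatorname{Re}z)^2$.

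**The isolated charge.** On this line, at height $y$, we have $|f_0|^2=e^{-2y}R(y)$ with $R(y)=1+(2y+1)/(U+y^2)$. Let $\langle\cdot\rangle$ denote the average over $s>0$ with density $2e^{-2s}$. Put $U'=U+y^2$ and $t=1/(1+U')$. We have $\langle2s+1\rangle=2$, and Cauchy–Schwarz gives

$$\Big\langle\frac{(2s+1)s^2}{U'+s^2}\Big\rangle\ge\frac{\langle(2s+1)s\rangle^2}{\langle(2s+1)(U'+s^2)\rangle}=\frac98\,t .$$

Using $(y+s)^2\ge y^2+s^2$, we obtain $\langle R(y+s)\rangle-R(y)\le(1-\frac98t)/U'$. Also $R(y)\ge1+1/U'$. With $\varphi^0_z$ defined from $f_0$ in the same way as $\varphi_z$, this shows that

$$2\int_0^\infty|\varphi_z^0|\,ds\le1+t\big(1-\tfrac98t\big)_+ .$$

The right side is at most $11/9$, and it increases with $t$ for $t\le4/9$. Since $t\le1/(1+U)$, the integral is at most $1/(2a)$ on the whole line, with $a$ as in the table below.

**The other charges.** Let $V_0=V-2/z^2$. For $x=|\operatorname{Re}z|\le d/2$,

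$$|V_0|\le2\sum_{l\ge1}\big[(ld-x)^{-2}+(ld+x)^{-2}\big].$$

This bound is convex in $U$. It equals $2\pi^2/(3d^2)$ at $x=0$ and $2(\pi^2-4)/d^2$ at $x=d/2$. The latter value also bounds $|V_0|$ when $x>d/2$. Thus $|V_0|\le\min(0.1854+0.0164\,U,\ 0.3307)$, and we may use the following values of $a$ and of a bound $v\ge|V_0|$.

| range of $U$ | $[0,2]$ | $[2,3]$ | $[3,5]$ | $[5,\infty)$ |
|---|---|---|---|---|
| $a^2$ | 0.669 | 0.684 | 0.718 | 0.7756 |
| $v$ | 0.219 | 0.235 | 0.268 | 0.3307 |

In every column $v<a^2-4/9$.

**Comparison.** The identity $\varphi^0_z(y+s)=\varphi^0_z(y)\,\varphi^0_{z+iy}(s)$ gives, by induction, $\int y^n|\varphi^0_z|\,dy\le n!\,(2a)^{-n-1}$. Hence $\int|\varphi_z^0|e^{\gamma y}dy\le1/(2a-\gamma)$ for $0\le\gamma<2a$.

The difference $\delta=m-m_0$ satisfies $(ff_0\delta)'=ff_0V_0$ and tends to zero at $i\infty$. Put $\epsilon=a-\frac23<\frac14$. Suppose that $|\delta|\le\epsilon$ on the line above $z$. Then

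$$|\delta(z)|\le v\int_0^\infty|\varphi_z^0|\,e^{\epsilon y}dy\le\frac v{2a-\epsilon}<\epsilon ,$$

because $\epsilon(2a-\epsilon)=a^2-\frac49$. By continuity, $|\delta|\le\epsilon$ on the whole line. In particular $m$ has no pole there, so $f$ has no zero.

Finally, $\int|\varphi_z|\,dy\le\int|\varphi_z^0|e^{2\epsilon y}dy\le1/(2a-2\epsilon)=K/2$. The higher moments follow by the same induction as for $\varphi^0_z$. ∎

## B Proof of the estimates (22)

By reflection we may assume that $r=\xi_j>0$. Write $x=\xi_l$ and $\alpha=K/d^2=3/71$.

**The diagonal.** From (13), (19) and the bound on $D_j$,

$$1\ge T_{jj}\ge1-K\Big(\frac{\pi^2}{3d^2}+\frac3{r^2}\Big)\ge1-6.29\,\alpha>0.734 .$$

**Points with $x>r$.** The same inputs give

$$-K\Big(\frac1{r^2}+\frac{2x}{r^3}\Big)\le T_{lj}\le\frac K{(x-r)^2}.\tag{25}$$

**Points with $x<r$.** Here $T_{lj}\ge0$ by (20). For real $s$, (7) and Cauchy–Schwarz give $\int|\varphi_s(y)|\,|s+iy|\,dy\le\frac K2\sqrt{s^2+9/8}$. So for $s<r$, by (18),

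$$|\mathcal R\tilde u_j(s)|\le\frac{2K}{r^4}P(s)\sqrt{s^2+9/8},\qquad P(s)=\sum_{p=1}^3(1-s/r)^{-p}.$$

If the square root were replaced by $|s|$, integration in (20) would give $\tau_{lj}\le K\,k(x)$, where

$$k(x)=\frac{r(3r-2x)}{x^2(r-x)^2}=\Big[\frac3{x^2}+\frac4{rx}\Big]+\Big[\frac1{(r-x)^2}+\frac4{r(r-x)}\Big].$$

To bound the error of that replacement, note that $2\int_0^X(\sqrt{s^2+9/8}-s)\,ds$ is concave in $X$ and is less than $3.29$ at $X=d$. It is therefore at most $0.093\,dX$ for $X\ge d$.

For $0<x<r$, the function $P$ increases while $\sqrt{s^2+9/8}/s$ decreases. Chebyshev's integral inequality for the measure $s\,ds$ applies. For $x<0$ we simply use $P\le3$. The results are

$$\tau_{lj}\le1.093\,K\,k(x)\quad(0<x<r),\qquad \tau_{lj}\le K\Big(k(x)+\frac{0.279\,d}{|x|^3}\Big)\quad(x<0).\tag{26}$$

**Summation.** From now on measure lengths in units of $d$. The points are then 1-separated, and $K$ is replaced by $\alpha$. Let $n=\lfloor r\rfloor\ge1$ and $s_l=l/r$.

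At most $n-1$ points lie in $(0,r)$. Each bracket in $k$ decreases with the distance from its own endpoint. So the sum of $k$ over these points is at most

$$\Sigma_{\rm in}=\sum_{l=1}^{n-1}\frac{4+8s_l}{l^2}\le\frac{2\pi^2}3+4<10.58 .$$

The terms $k(x)$ for $x<0$ and $r^4x^{-4}(x-r)^{-2}$ for $x>r$ decrease away from $[0,r]$. Together they sum to at most

$$\Sigma_{\rm out}=\sum_{l\ge1}\frac{g(s_l)}{l^2},\qquad g(s)=\frac{3+2s}{(1+s)^2}+\frac1{(1+s)^4}.$$

We have $g(s)+4+8s=8+s^2h(s)$, where

$$h(s)=\frac8{1+s}+\frac4{(1+s)^2}+\frac2{(1+s)^3}+\frac1{(1+s)^4}.$$

This function is decreasing, and $\int_0^1h<8.6$. For $l\ge n$ we have $s_l\ge\frac12$, and so $g(s_l)\le2$. Therefore

$$\Sigma_{\rm in}+\Sigma_{\rm out}\le\frac{4\pi^2}3+\frac{8.6}n-6\sum_{l\ge n}\frac1{l^2}\le13.16+\frac{2.6}n-\frac3{n^2}<13.73 .$$

Adding the corrections in (26), and using $\sum l^{-3}<1.21$, we obtain

$$\sum_{l\ne j}\tau_{lj}^+\le\big(13.73+0.093\cdot10.58+0.279\cdot1.21\big)\alpha<15.1\,\alpha<0.639 .$$

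Negative terms occur only for $x>r$. By (25) and convexity of the summand,

$$\sum_{l\ne j}\tau_{lj}^-\le\alpha\sum_{l\ge1}\Big[\frac{r^2}{(r+l)^4}+\frac{2r}{(r+l)^3}\Big]\le\alpha\Big[\frac{r^2}{3(r+\frac12)^3}+\frac r{(r+\frac12)^2}\Big]\le\frac{44}{81}\,\alpha<0.024 .\qquad∎$$

## References

1. N. Jokela, M. Järvinen and E. Keski-Vakkuri, *The partition function of a multi-component Coulomb gas on a circle*, arXiv:0712.4371.
2. C. D. Sinclair, arXiv:1201.0223; E. D. Wolff and J. M. Wells, arXiv:2105.14378.
3. P. J. Forrester, J. Stat. Phys. **35** (1984) 77.
4. C. Shum and C. D. Sinclair, arXiv:1404.5290.
5. P. J. Forrester and J. B. Rogers, SIAM J. Math. Anal. **17** (1986) 461.
6. K. Johnson and B. Simanek, arXiv:2008.09176.
7. L. Bétermin, H. Knüpfer and F. Nolte, arXiv:1804.05743.
8. J. Hubbard, Phys. Rev. B **17** (1978) 494.
9. V. L. Pokrovsky and G. V. Uimin, J. Phys. C **11** (1978) 3535.
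10. P. Bak and R. Bruinsma, Phys. Rev. Lett. **49** (1982) 249.
11. C. Radin, Commun. Math. Phys. **105** (1986) 385.
12. A. van Enter, H. Koivusalo and J. Miękisz, arXiv:1906.12103.
13. S. Aubry and P. Y. Le Daeron, Physica D **8** (1983) 381.
14. T. J. Stieltjes, Acta Math. **6** (1885) 321.
15. W. E. Milne, Phys. Rev. **35** (1930) 863.
16. L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*, Springer (1992).
17. P. J. Forrester, *High–low temperature dualities for the classical β-ensembles*, Random Matrices Theory Appl. **11** (2022).
18. M. Kaykobad, Linear Algebra Appl. **64** (1985) 133.
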